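\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\drift}{\operatorname{drift}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\widehat T}
\newcommand{\Gh}{\widehat\Gamma}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qed}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }

\title{The Tracy--Widom Law for the Constrained Matrices of the Anderson Model, and its Failure from Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian white noise potential, projected on a momentum shell of unit width, gives the constrained random matrix of Magnen, Poirot and Rivasseau. In $d=3$ this $N\times N$ matrix contains only about $N^{3/2}$ independent variables. We prove that, once its trace is removed, its largest eigenvalues follow the GOE Tracy--Widom law on the scale $N^{-2/3}$. The edge lies beyond Wigner's by an explicit amount of order $N^{-1/2}$. The same law holds in $d=2$. In $d\ge4$ it fails on that scale for every deterministic centering. The positive result is a case of a general theorem on Gaussian potentials compressed to a tight frame. That theorem assumes a spectral gap, a fourth moment bound and a crossing weight at most $N^{-1/3-c}$, and the exponent $1/3$ is optimal. The proof closes the flow of the resolvent on a finite family of Feynman graphs.
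\end{abstract}

\section{Introduction and Caveat}

Magnen, Poirot and Rivasseau [MPR] observed that one momentum slice of the Anderson model, restricted to one spatial cube, is a random matrix of an unusual kind. Its rows are indexed by points of a sphere, and two entries coincide whenever they carry the same momentum transfer. They bounded the tail of its norm and asked for a general theory of such matrices. They expected scaling properties different from those of Wigner matrices, and their simulations showed a spectrum reaching further out.

We determine the scaling at the edge, which is the part of the spectrum their estimate addresses. In three dimensions the constraints move the edge outwards by much more than the level spacing. Around the displaced edge, after removal of the trace, the eigenvalues behave as in the Gaussian orthogonal ensemble (GOE). From dimension four on, no deterministic displacement achieves this.

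The scope should be clear from the start. We treat the single cube problem with a Gaussian potential, periodic boundary conditions and a sharp momentum cutoff. We keep the differences of momenta of the physical problem, whereas the simulations of [MPR] used a variant with sums. We make no claim about the Anderson model in infinite volume, and we do not identify the limit law for $d\ge4$.

\section{The Anderson Matrix Model}

In $d=2$ the constraints essentially reduce to a discrete ``flip'' symmetry [P]. The semicircle law for the resulting flip model was studied in [BMR], and a local law was proved in [Al]. In $d=3$ each variable is repeated about $\sqrt N$ times. The density of states was nevertheless expected to be semicircular [DR], and Schenker and Schulz-Baldes proved this for higher dimensional flip models [SS].

The theory of intrinsic freeness [BBvH] locates the extreme eigenvalues of very general Gaussian matrices, but with errors far larger than $N^{-2/3}$. The Tracy--Widom law for correlated entries was proved in [AC] and [AEKS]. These works require decaying correlations and of order $N^2$ independent variables. Here distant entries are perfectly correlated, and the covariance is highly degenerate.

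The closest analogue of our result concerns sparse matrices with independent entries. Their edge is shifted by a fourth cumulant [LS2], and the Tracy--Widom law breaks down at degree $N^{1/3}$ [HLY].

Several of our tools come from earlier work. We switch on the potential as a Brownian motion and move the spectral parameter along a random characteristic, as in [SW]. The parameter stays real and above the spectrum, like the barrier of [BSS]. The role of the $\ell^4$ norm of a row of the resolvent was found in [BDH]. The recent works [O] and [YY] on the bulk of the Anderson spectrum control this norm, together with the operator $|G_{xy}|^2$, along a Brownian flow. Our Lemma 3 is an edge estimate of the same kind.

These pointwise estimates reach only the distance $N^{-1/3}$ from the edge. To go on to $N^{-2/3}$ we regard the difference between our covariance and that of the GOE as a quartic vertex. We then show that six quantities built from this vertex obey a closed system of differential inequalities. Two of them are contraction norms, familiar from the fourth moment theorem [NP].

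\section{Notations and Results}

\subsection{Definitions}

Let $S=\{k\in\mathbb Z^d: R\le|k|<R+1\}$ and $N=|S|$. Let $v_q$, $q\ne0$, be standard complex Gaussian variables, independent except for $v_{-q}=\bar v_q$. The \emph{shell matrix} is
\[
H_{kk'}=N^{-1/2}v_{k-k'}\quad(k\ne k'\in S),\qquad H_{kk}=0. \tag{1}
\]
Restoring the mode $v_0$ would add the same independent Gaussian $N^{-1/2}v_0$ to all eigenvalues.

We work in a more general setting. Let $\Omega$ be a finite set, and write $\int f=\frac N{|\Omega|}\sum_{x}f(x)$. A \emph{frame} is a family of unit vectors $e_x\in\mathbb R^N$, $x\in\Omega$, with $\int e_xe_x^{\top}=1$. For a function $f$ and a matrix $Y$ put
\[
[f]=\int f(x)e_xe_x^\top,\quad \bar f=\frac1N\int f,\quad f^\circ=f-\bar f,\quad Y_{xy}=e_x\cdot Ye_y,\quad (\diag Y)(x)=Y_{xx}.
\]
Then $\|[f]\|\le\|f\|_\infty$ and $(YY')_{xy}=\int Y_{xw}Y'_{wy}\,dw$. Let $V$ be white noise on $\Omega$, so that $\E\langle V,f\rangle^2=\int f^2$. The \emph{frame matrix} is $H=[V^\circ]$. We show in Section 4 that (1) is of this form.

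Let $\Pi$ be the operator on $L^2(\Omega)$ with kernel $(e_x\cdot e_y)^2$. It is positive and Markov, with eigenvalues $1=p_0\ge p_1\ge\dots\ge0$. The \emph{crossing weight} is
\[
\varepsilon=\frac1N\Tr\Pi^2 .
\]
For the shell it counts the quadruples allowed by momentum conservation:
\[
\varepsilon=N^{-3}\,\#\{(k_1,k_2,k_3,k_4)\in S^4:\ k_1+k_2=k_3+k_4\}. \tag{2}
\]

Eigenvalues are listed in decreasing order. We write $W_m$ for the GOE of size $m$ with off-diagonal variance 1. The joint limit in law of the variables $m^{1/6}(\lambda_i(W_m)-2\sqrt m)$ is denoted by $(\mathfrak a_i)_{i\ge1}$. Thus $\mathfrak a_1$ has the Tracy--Widom law [TW], [RRV].

\subsection{Expected Results}

The following heuristic is not used in the proofs. The first crossing graph gives $H$ a fourth free cumulant close to $\varepsilon$, which should move the edge from 2 to $2+\varepsilon$. The normalization $N^{-1}\Tr H^2$ fluctuates by about $(\varepsilon/N)^{1/2}$. This is negligible on the scale $N^{-2/3}$ exactly when $\varepsilon\ll N^{-1/3}$. For the shell in $d\ge3$ we have $\varepsilon\asymp N^{-1/(d-1)}$, so the critical dimension should be four.

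\subsection{The Results}

\head{Theorem I}
{\it Let $H$ be the shell matrix (1), let $\varepsilon$ be given by (2), and let $R\to\infty$.

(i) If $d=2$ or $d=3$, then for every fixed $k$
\[
\big(N^{2/3}(\lambda_i(H)-2-\varepsilon)\big)_{i\le k}\longrightarrow(\mathfrak a_i)_{i\le k}\quad\text{in law}. \tag{3}
\]
In $d=3$ we have $\varepsilon\asymp N^{-1/2}$, and in $d=2$ we have $\varepsilon=O(N^{-1}\log N)$.

(ii) If $d\ge4$, there is no deterministic sequence $E_R$ for which $N^{2/3}(\lambda_1(H)-E_R)$ converges in law to $\mathfrak a_1$.}

\head{Theorem II}
{\it Fix $c_0\in(0,1)$ and $C_0>0$. Consider a sequence of frames with $N\to\infty$, $|\Omega|\le N^{C_0}$, and
\[
p_1\le1-c_0,\qquad \Tr\Pi^4\le(\log N)^{C_0},\qquad \max_x\int(e_x\cdot e_y)^4dy\le N^{-1/3-c_0}. \tag{4}
\]
Then the frame matrix satisfies (3). Moreover, let $u_i$ be its orthonormal eigenvectors and $\varphi_i(x)=\sqrt N\,u_i\cdot e_x$. For fixed $i,j$, the mean of $\varphi_i^2\varphi_j^2$ over $\Omega$ tends in probability to $1+2\delta_{ij}$.

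Conclusion (3) is false in general if the last bound in (4) is weakened to $O(N^{-1/3})$.}

\medskip
Thus the top eigenfunctions have the fourth moments of independent Gaussian waves.

\subsection{What remains open}

By analogy with [HLY], we expect the limit in $d=4$ to be the sum of $\mathfrak a_1$ and an independent Gaussian. In $d\ge5$ we expect Gaussian fluctuations of size $R^{-d/2}$. Our estimates lose their small parameter exactly at $d=4$, and we prove neither statement.

\subsection{The resolvent flow}

In this subsection, the next one, and Sections 5 and 6, we assume the hypotheses of Theorem II. Put
\[
\kappa=\min(c_0/4,1/100),\quad \omega=N^{-\kappa},\quad \sigma=\omega N^{1/3},\quad\sigma'=\omega^{1/2}N^{1/3},\quad K_*=N^{\kappa/100},\quad L=N^\delta .
\]
By (4) and Cauchy--Schwarz, $\Tr\Pi^2\le\sigma^2$ and $\Tr\Pi^3\le\sigma$ for large $N$.

We write $a\prec b$ if $|a|\le L^Cb$ with an absolute exponent $C$. The letter $\vartheta$ stands for any factor $L^CK_*^{-c}$ with absolute $C,c>0$, and may change from line to line. Only finitely many exponents occur. We take $\delta>0$ so small that every $\vartheta$ is at most $L^{-2}$ and every factor hidden in $\prec$ is at most $K_*$.

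Let $V_t$ be standard Brownian motion in $L^2(\Omega)$. Put $\tau=1-t$ and $K=N\tau^3$. We run the flow until the time $t_*$ at which $K=K_*$. Define
\[
G=(z_t-[V_t])^{-1},\qquad m_k=\frac1N\Tr G^k,\qquad \dot z_t=m_1,\quad z_0=1 .
\]
The point $z_t$ will stay at a distance of about $\tau^2$ above the spectrum, and about $K$ eigenvalues will dominate $m_2$. Set
\[
G_1=G,\qquad G_2=\tau G^2,\qquad a=\diag G,\qquad r=\diag G_2-1,
\]
so that $\bar r=\tau m_2-1$. It\^o's formula gives
\[
dG=G[dV+a^\circ dt]G,\qquad dG_2=\tau(G\,dG+dG\,G)+G[r]G\,dt. \tag{5}
\]
With $dX=G^{1/2}[dV]G^{1/2}$, both equations take the form
\[
dG_i=G^{1/2}(J_i\,dX+B_i\,dt)G^{1/2}, \tag{6}
\]
where $J_1Y=Y$, $J_2Y=\tau(GY+YG)$, and
\[
B_1=G^{1/2}[a^\circ]G^{1/2},\qquad B_2=J_2B_1+G^{1/2}[r]G^{1/2}.
\]

\subsection{The graphs}

We write $|\cdot|$ for the Hilbert--Schmidt norm and $\|\cdot\|$ for the operator norm. A fully symmetric 4-tensor is also an operator on $\mathbb R^N\otimes\mathbb R^N$, that is, on matrices. Define
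\[
\Gamma=\int e_x^{\otimes4},\qquad (\Gamma_0)_{abcd}=\frac{\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{N+2},\qquad T=\Gamma-\Gamma_0 .
\]
The tensor $\Gamma$ is the covariance of $[V]$, and it has the same nonzero eigenvalues as $\Pi$. For symmetric $Y$,
\[
T(Y)=[(\diag Y)^\circ]-\frac2{N+2}\Big(Y-\frac1N\Tr Y\Big). \tag{7}
\]
In particular $T(1)=0$. Hence $T$ is orthogonal to $\Gamma_0$, and $|T|^2=N\varepsilon-3N/(N+2)$.

A hat means that $G^{1/2}$ is applied to each of the four legs. The covariance of $dX$ is $\Gh\,dt$, and
\[
\Gh=\T+\Gh_0,\qquad \Gh_0=\frac1{N+2}\Big(|G\rangle\langle G|+(1+\mathsf s)(G\otimes G)\Big), \tag{8}
\]
where $\mathsf s$ exchanges the two factors.

Consider a graph with vertices $T$ and lines $G$. By (6), \emph{its drift is the sum of all insertions of $B_1$ on one line and all insertions of a vertex $\Gh$ joining two different lines.}

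We need two kinds of subgraphs. The \emph{tadpoles} are $A_i=G^{1/2}T(G_i)G^{1/2}$, so that $A_1=\T(1)$ and $A_2=\tau\T(G)$. We write $A_1^\perp$ for the component of $A_1$ orthogonal to $G$. By (7),
\[
B_1=A_1+D_1,\qquad G^{1/2}[r]G^{1/2}=A_2+\bar rG+D_2,\qquad D_i=\frac{2G}{N+2}\Big(G_i-\frac1N\Tr G_i\Big). \tag{9}
\]
The \emph{sunset} $\Sigma_Y$ is defined by $\Tr(\Sigma_YY')=\Tr\big(\T^2(Y\otimes Y')\big)$, and we put $\Sigma=\Sigma_1\ge0$. For symmetric $Y$ we have $\pm\Sigma_Y\le\|Y\|\Sigma$, hence $|\Sigma_Y|\le\|Y\|\,|\Sigma|$. Finally we use two graphs with four vertices, the ring and the double sunset:
\[
\cR=\Tr\T^4,\qquad \cM=|\Sigma|^2 .
\]

\section{Momentum Space Analysis}

Here we deduce Theorem I from the positive part of Theorem II, and we prove the last sentence of Theorem II.

\subsection{The shell as a frame}

Let $\Omega$ be the uniform grid on $(\mathbb R/2\pi\mathbb Z)^d$ with $\lceil 10R\rceil$ points per side, and let $e_x(k)=N^{-1/2}e^{-ik\cdot x}$. These vectors form a frame of the real space $\{u\in\mathbb C^S:u(-k)=\overline{u(k)}\}$. The complexification of $[V^\circ]$ has the law (1).

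The operator $\Pi$ is a convolution, with eigenvalues $p(q)=|S\cap(S+q)|/N$. This gives (2). By translation invariance, the integral in (4) equals $\varepsilon$ for every $x$.

\head{Lemma 1}
{\it For $d\ge2$ we have $N\asymp R^{d-1}$ and $\max_{q\ne0}p(q)\le1-c$. For $q\neq0$ we have $p(q)\le C/|q|$, except when $d=2$ and $|q|\ge R$. In that case $p(q)\le CR^{-1/2}(1+|2R-|q||)^{-1/2}$.}

\head{Proof}
The upper bound on $N$ is a volume bound. For the lower bound, fix a coordinate $j$, and give the other coordinates any integer value $k'$ with $|k'|\le R/2$. The admissible $k_j>0$ form a half-open interval of length at least 1, which contains an integer.

The number $Np(q)$ is at most the volume of the set of $y$ for which $|y|$ and $|y-q|$ are both $R+O(1)$. Subtracting the squares, we see that this set lies in the slab $\big|y\cdot q/|q|-|q|/2\big|\le CR/|q|$. For $d\ge3$, a slab of width $b$ cuts an area at most $CR^{d-2}b$ from each sphere of radius $R+O(1)$. For $d=2$, the arcs in the slab have length $O(R/|q|)$ if $|q|\le R$, and $O(R^{1/2}(1+|2R-|q||)^{-1/2})$ otherwise. This proves the bounds on $p(q)$.

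They give $p(q)\le1/2$ for $|q|\ge C_1$. Let $0<|q|<C_1$, and choose $j$ with $q_j\ne0$. The points constructed above with $|k'|\le R/(4C_1)$ form a positive fraction of $S$ and satisfy $|k\cdot q|\ge R/2$. For each of them $k+3q\notin S$ when $R$ is large. Hence $c\le1-p(3q)\le3(1-p(q))$. \qed

Since $p(q)=0$ for $|q|>2R+2$, summation over $q$ gives
\[
\begin{array}{lll}
d=2:& \Tr\Pi^4\le C,&\varepsilon\le CN^{-1}\log N,\\
d=3:& \Tr\Pi^4\le C,&\varepsilon\le CN^{-1/2},\\
d=4:& \Tr\Pi^4\le C\log N,&\varepsilon\le CN^{-1/3}.
\end{array}
\]
Also $\sum_qp(q)=N$, so Cauchy--Schwarz gives $\varepsilon\ge cN/R^d$. Theorem I(i) therefore follows from Theorem II. Once Theorem I(ii) is proved, the line $d=4$ gives the last sentence of Theorem II.

\subsection{Dimension four and above}

We prove Theorem I(ii). The matrix $H$ is linear in a standard Gaussian vector $\xi\in\mathbb R^M$, where $M\to\infty$ and $M\le CR^d$. So $\lambda_1=\varrho\Lambda$, where $\varrho=|\xi|/\sqrt M$ is independent of $\Lambda$. Both are almost surely positive, since $\Tr H=0$. The variable $\sqrt M\log\varrho$ tends to a nondegenerate Gaussian.

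Suppose that $N^{2/3}(\lambda_1-E_R)\to\mathfrak a_1$. The variable $\Tr H^2$ has mean $N-1$ and variance at most $2N$, and $H$ has the same law as $-H$. Hence $\lambda_1\ge1/2$ with probability at least $1/3$, and so $E_R\ge1/4$ for large $R$. It follows that
\[
E_RN^{2/3}\log(\lambda_1/E_R)=b_R\sqrt M\log\varrho+E_RN^{2/3}\log(\Lambda/E_R)
\]
also tends to $\mathfrak a_1$. Here $b_R=E_RN^{2/3}M^{-1/2}\ge cR^{(d-4)/6}\ge c$.

The two summands are independent, so tightness of the sum forces $b_R$ to be bounded. Passing to a subsequence, we find that $\mathfrak a_1$ is the sum of a nondegenerate Gaussian and an independent variable. Then $\mathbb P(\mathfrak a_1<-x)\ge ce^{-Cx^2}$. This contradicts $\log\mathbb P(\mathfrak a_1<-x)\sim-x^3/24$ [RRV]. \qed

\section{Size of the Resolvent}

\head{Theorem III}
{\it With probability tending to one, the flow is defined up to $t_*$, and at that time $G>0$ and
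\[
\|G\|\le L\tau^{-2},\quad |m_1-1|\le N^{-1/3},\quad \tau m_2=1+o(K^{-1/3}),\quad \tau^3m_3=1+o(1),
\]
\[
|\T|\prec\sigma,\qquad |A_1|\prec\omega^{1/4}N^{1/3},\qquad z_t-\bar V_t+\tau m_1=2+\varepsilon+o(N^{-2/3}).
\]}

The proof occupies this section.

\subsection{The stopping time}

Let $\Theta$ be the operator with kernel $(G_{xy})^2$, and let $\Theta^\circ$ be its compression to functions of mean zero. Both are positive. Put
\[
Q_x=\int (G_{xy})^4dy,\quad \Lambda=\omega N^{-1/6},\quad \bar u=\frac1{\tau+c_0/2}+\frac{\omega^{1/4}}\tau,\quad \cR_*=1+\frac\omega{\tau^2}.
\]
Fix an integer $k_0>4/\delta$, and let $L_k=L^{3^{k-k_0}}$. We stop the flow at $t_*$, or earlier if one of the following inequalities becomes an equality:
\begin{align*}
&\|G\|\le L\tau^{-2},\quad |\bar r|\le K^{-1/3}/L,\quad |\tau^3m_3-1|\le1/L,\quad \tau^{2k-3}m_k\le L_k\ \ (4\le k\le k_0); \tag{a}\\
&|\T|^2\le L\sigma^2,\quad \cR\le L\cR_*,\quad \cM\le L\sigma/\tau; \tag{b}\\
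&|A_1|^2\le L^3\sigma'/\tau,\quad |A_1^\perp|^2\le L^7\sigma',\quad |A_2|^2\le L^7\sigma'/\tau^2; \tag{c}\\
&Q_x\le L\Lambda^2/\tau,\quad\|\Theta^\circ\|\le\bar u,\quad \|a^\circ\|_\infty\le L\Lambda,\quad\|r\|_\infty\le\omega^{1/4}. \tag{d}
\end{align*}
The conditions (d) are imposed only while $\tau\ge N^{-1/6}$. At $t=0$ we have $G=1$, and all the inequalities are strict.

Every estimate below is understood before the stopping time. We call a condition \emph{safe} if the probability that it stops the flow tends to zero. We shall often use
\[
N^{1/3}\tau=K^{1/3},\qquad |G|^2\asymp N/\tau,\qquad \|G\|^2/N\prec1/(K\tau),\qquad |D_i|\prec K^{-1/2}\tau^{-i}. \tag{10}
\]

Put $\gamma=1+1/(L\tau)$, so that $\int\gamma\,dt\le2$. We use three standard facts about continuous semimartingales. In them $b$ is deterministic and independent of time.

\smallskip
(P1) If $F\ge0$, $F(0)\le b$ and $\drift F\le C\gamma F+b/\tau$, then the stopped value of $F$ has mean at most $C'b\log N$. This is Gronwall's inequality.

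(P2) Let $M$ be a martingale, scalar or with values in symmetric operators on $L^2(\Omega)$, with $M_0=0$ and $\|(dM)^2\|\le v(t)dt$ for a deterministic $v$. Then $\sup_{s\le t}\|M_s\|\le(\log N)(\int_0^tv)^{1/2}$, outside an event of probability smaller than any power of $N^{-1}$. This follows from the noncommutative Khintchine bound $\E\Tr M_t^{2p}\le|\Omega|(2p\int_0^t v)^p$ and Doob's inequality. We apply it at the dyadic values of $\tau$.

(P3) If $|\drift F|\le\vartheta b/\tau$ and $(dF)^2\le\vartheta b^2dt/\tau$, then $\sup|F-F(0)|\le\vartheta b$ with probability tending to one. This follows from (P2).

\head{Lemma 2}
{\it We have $\|\T\|\le C\gamma$ and $\|B_1\|\le\vartheta/\tau$. For every matrix $F$,
\[
\langle F,\Gh(F)\rangle\le C\gamma|F|^2+\frac1N\langle G,F\rangle^2\le\Big(\frac1\tau+C\gamma\Big)|F|^2. \tag{11}
\]}

\head{Proof}
Suppose first that $\tau\ge N^{-1/6}$. The map $U:Y\mapsto\diag(G^{1/2}YG^{1/2})$ satisfies $UU^*=\Theta$. So (7) gives $\|\T\|\le\|\Theta^\circ\|+2\|G\|^2/N\le C\gamma$. Also $\|B_1\|\le L^2\Lambda\tau^{-2}\le L^2\omega/\tau$.

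Now suppose that $\tau\le N^{-1/6}$. Then $\|\T\|\le\cR^{1/4}\prec\tau^{-1/2}\le N^{-1/12}/\tau$. Moreover
\[
\tau\|B_1\|\le\tau|A_1^\perp|+\tau|A_1|\frac{\|G\|}{|G|}+\frac{2\tau\|G\|^2}N\prec\omega^{1/4}+K^{-1/3}.
\]
In both cases (11) follows from (8) and the bound on $\bar r$. \qed

\subsection{The first slices}

\head{Lemma 3} {\it The conditions (d) are safe.}

\head{Proof}
Here $\Lambda\le\omega\tau$. We have $\int(G_{xy})^2dy=(G^2)_{xx}\le2/\tau$, hence $(G^4)_{xx}\prec\tau^{-5}$. The function $y\mapsto(G[a^\circ]G)_{xy}$ is $\prec\Lambda/\tau$ in $L^\infty$ and $\prec\Lambda\tau^{-5/2}$ in $L^2$. It is therefore $\prec\Lambda\tau^{-7/4}$ in $L^4$.

\emph{The rows.} Let $\Theta_x=(G_{x\cdot})^2$ and $\tilde Q=Q_x+\Lambda^2/\tau$. Separating the mean of $\Theta_x$, we get
\[
\langle\Theta_x,\Theta\Theta_x\rangle\le2\bar uQ_x+16/(N\tau^3)\le C\gamma\tilde Q .
\]
By (5) and H\"older's inequality,
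\[
\drift Q_x\le6\langle\Theta_x,\Theta\Theta_x\rangle+L^CQ_x^{3/4}\Lambda\tau^{-7/4}\le C\gamma\tilde Q,\qquad (dQ_x)^2\le16Q_x\langle\Theta_x,\Theta\Theta_x\rangle dt .
\]
So the drift and the variance rate of $\log(\tau\tilde Q)$ are at most $C\gamma$. Initially $\tilde Q\le2\Lambda^2$. The probability that $\tau\tilde Q$ reaches $L\Lambda^2$ is thus at most $e^{-c(\log N)^2}$, and we can sum over $x$.

\emph{The operator $\Theta^\circ$.} Apply $u\le\alpha+u^2/\alpha$ with $u=(G_{xw})^2$ and $\alpha=\omega\tau^2$. Since $Q_x\le L\omega^2\tau$, every function $F$ satisfies
\[
\int(G_{xw})^2F(w)^2dw\le\omega\tau^2\|F\|_2^2+L\omega\tau^{-1}\|F\|_\infty^2. \tag{12}
\]
By (5),
\[
d\Theta_{xy}=2G_{xy}(G[dV]G)_{xy}+2G_{xy}(G[a^\circ]G)_{xy}\,dt+(\Theta^2)_{xy}\,dt .
\]
Let $dM$ be the first term. Take $\|h\|_2=1$ and put $F=G[h]G$. Then $\|dM\,h\|_2^2=4\iint(G_{xw})^2(F_{xw})^2\,dt$. The Schur test gives $|F|^2\le\max_x(G^4)_{xx}$. Cauchy--Schwarz gives $\int\max_w(F_{xw})^2dx\le4\tau^{-2}$. By (12) we get $\|(dM)^2\|\prec\omega\tau^{-3}dt$, so $\|M\|\prec\omega^{1/2}/\tau$ by (P2).

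By the Schur test again, the second term has norm $\prec\omega\tau^{-2}dt$. The compression of $\Theta^2$ is $(\Theta^\circ)^2$ plus a rank one operator of norm at most $\|r^\circ\|_\infty^2\tau^{-2}$. Altogether,
\[
\|\Theta^\circ\|\le1-c_0+\int_0^t\bar u^2+\frac{\omega^{1/3}}\tau\le\frac1{\tau+c_0/2}-\frac{c_0}2+o(1)+\frac{2\omega^{1/3}}\tau<\bar u .
\]

\emph{The diagonals.} By Riesz--Thorin, $\|\Theta^\circ\|_{p\to p}\le\bar u^{2/p}(8/\tau)^{1-2/p}$. For fixed $p$, the time integral of this bound is at most a constant $C_p$. Take $p$ so large that $|\Omega|^{1/p}\le L^{1/8}$. Gronwall's inequality in $L^p$ then shows the following. If $df=dw+(\Theta^\circ+b_t)f\,dt$, with $f_0=w_0=0$ and a scalar $|b_t|\le\gamma$, then $\|f\|_\infty\le L^{1/4}\sup\|w\|_\infty$.

By (5),
\begin{align*}
da^\circ&=(\Theta\,dV)^\circ+\Theta^\circ a^\circ dt,\\
dr^\circ&=2\tau\big(\diag G^2[dV+a^\circ dt]G\big)^\circ+(\Theta^\circ+\bar r/\tau)r^\circ dt .
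\end{align*}
Before removal of its mean, the first source has variance rate $Q_x$ at the point $x$. So (P2) gives $\|a^\circ\|_\infty\le L^{3/4}\Lambda(\log N)^2<L\Lambda$. The second source has drift $\prec\omega/\tau$. Its variance rate is $\prec\omega/\tau$, by (12) with $F=(G^2)_{x\cdot}$. Hence $\|r^\circ\|_\infty\prec\omega^{1/2}$. Since $|\bar r|\le N^{-1/6}$, we get $\|r\|_\infty<\omega^{1/4}$. \qed

\subsection{Graphs without tadpoles}

\head{Lemma 4} {\it The conditions (b) are safe.}

\head{Proof}
At $t=0$ we have $|T|^2\le\sigma^2$ and $\cR\le C(\log N)^{C_0}$. For symmetric $Y$, Cauchy--Schwarz gives
\[
\Tr\big(\Gamma^2(Y\otimes1)\big)\le(\Tr\Gamma^3)^{1/2}\big(\Tr\Gamma(Y^2\otimes1)\big)^{1/2}\le\sigma^{1/2}|Y| .
\]
Since $T^2\le2\Gamma^2+2\Gamma_0^2$ and $|\Gamma_0|^2\le3$, it follows that $\cM\le C\sigma$ at $t=0$.

Put $\beta=|\T(G)|^2/N$. From (b), (c) and (10) we get
\[
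\tau\beta\prec\frac{\sigma'}K\le K^{-2/3}\cR_*^{1/2},\qquad \frac{\tau\|G\|^2}N\cM\prec K^{-2/3}\cR_*,\qquad\cR_*\le\frac{2\sigma}\tau. \tag{13}
\]

In each of the three graphs, an insertion of $B_1$ costs at most $\|B_1\|$ times the graph. Suppose that a graph is the squared norm of a tensor $F$, and that $\Gh$ joins two open legs of $F$. By (11), this insertion costs at most $C\gamma|F|^2+|F'|^2/N$, where $F'$ is $F$ with those two legs contracted against $G$.

\emph{The graph $|\T|^2$.} We take $F=\T$ and find $\drift|\T|^2\le C\gamma|\T|^2+6\beta$.

\emph{The ring.} It has four double lines. Two lines in the same double line, or in opposite ones, are open legs of $F=\T^2$. In the first case $F'=\T^2(G)$, and $|F'|^2/N\le\beta\cR^{1/2}$. In the second case $F'=\Sigma_G$.

If the two lines lie in adjacent double lines, the insertion equals
\[
\sum(\T^3)_{ab,cd}\,(\Gh\T)_{ac,bd}.
\]
We split $\Gh$ as in (8). The term $\T$ gives at most $|\T^3|\,|\T^2|\le\|\T\|\cR$. The rank one term gives at most $|\T^3|\,|G|\,|\T(G)|/N\le C\cR^{3/4}(\beta/\tau)^{1/2}$. The last term gives $\frac2{N+2}\Tr\big(\T^3(G\otimes1)\T(G\otimes1)\big)$, which is at most $\gamma\cR$ by H\"older's inequality. By (13),
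\[
\drift\cR\le C\gamma\cR+C\Big(\beta\cR^{1/2}+\frac{\|G\|^2}N\cM+\cR^{3/4}\sqrt{\beta/\tau}\Big)\le C\gamma\cR+\frac{\vartheta\cR_*}\tau .
\]

\emph{The double sunset.} It has two single lines and two triple lines. Joining the single lines gives $\langle\Sigma,\Gh(\Sigma)\rangle\le(1/\tau+C\gamma)\cM$.

The six other lines are the open legs of $F_{abcdef}=\sum_u\T_{abcu}\T_{udef}$. For two legs of the same triple, $|F'|^2/N=\Tr(\T(G)^2\Sigma)/N\le\beta\cM^{1/2}$. For legs of different triples, $|F'|^2=|\T(G\otimes1)\T|^2\le\|G\|^2\cR$.

Joining a single line to a line of a triple gives $\Tr\big(\T^2\Gh(1\otimes\Sigma)\big)$. In (8), the term $\T$ contributes at most $\|\T\|\cM$, because $\Sigma\ge0$. The last term contributes $\frac2{N+2}\Tr(\Sigma_GG\Sigma)\le\gamma\cM$. The rank one term contributes at most
\[
\frac1N\|G\|\cM^{1/2}\,|\T^2(G)|\le\frac{\|G\|^2}N\cM+\beta\cR^{1/2}.
\]
By (13), therefore, $\drift(\tau\cM)\le C\gamma\,\tau\cM+\vartheta\sigma/\tau$.

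Now apply (P1) to $|\T|^2/\sigma^2$, $\cR/\cR_*$ and $\tau\cM/\sigma$, noting that $\cR_*$ increases with $t$. Their stopped means are bounded by a power of $\log N$. Markov's inequality completes the proof. \qed

\subsection{Tadpoles}

\head{Lemma 5} {\it The conditions (c) are safe.}

\head{Proof}
For a constant $c$ let $A=A_i-cG$, so that $|A|^2=\Tr\big(G(T(G_i)-c)\big)^2$. Define a matrix $Z$ by $Z\,dt=dX\,\T(J_idX)$. By (6),
\[
\drift|A|^2=2\Tr(A^2B_1)+\langle A,\Gh(A)\rangle+2\langle A,\T(B_i)\rangle+\Tr(\T J_i\Gh J_i\T)+4\langle A,Z\rangle. \tag{14}
\]
We have $\|J_i\|\le j_i$, where $j_1=1$ and $j_2=2L/\tau$. Since $|\Gh|\le|\T|+3m_2$, the conditions (b) give
\[
\cR^{1/2}|\Gh|\le CL\sigma'/\tau,\qquad \|\T\|^2\le\cR^{1/2}\le2L^{1/2}\min(\sigma',1/\tau). \tag{15}
\]
So the fourth term of (14) is at most $Cj_i^2L\sigma'/\tau$.

We compute $Z$ from (8). The part coming from $\T$ is $\Sigma$ if $i=1$, and $2\tau\Sigma_G$ if $i=2$. The part coming from $\Gh_0$ is respectively
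\[
\frac{3G\,\T(G)}{N+2}\qquad\text{or}\qquad\frac{4\tau G\,\T(G^2)+2\tau G^2\,\T(G)}{N+2}.
\]
Hence
\[
|Z|\le j_i|\Sigma|+Cj_i\|\T\|\,\|G\|\,|G|/N\le Cj_i(L\sigma')^{1/2}/\tau .
\]
By (10) and (15), the contributions of $D_1$ and $D_2$ to $\T(B_i)$ obey the same bound. We use $2|A|b\le|A|^2/(L\tau)+L\tau b^2$ and obtain
\[
\drift|A|^2\le C\gamma|A|^2+\frac1N\langle A,G\rangle^2+2\langle A,\T(B_i^0)\rangle+Cj_i^2L^2\sigma'/\tau, \tag{16}
\]
where $B_1^0=A_1$ and $B_2^0=J_2A_1+A_2+\bar rG$.

For $A=A_1$, the third term of (16) is at most $C\gamma|A_1|^2$. Therefore
\[
\drift(\tau|A_1|^2)\le C\gamma\,\tau|A_1|^2+CL^2\sigma' .
\]

Next, $|A_1^\perp|^2=\min_c|A_1-cG|^2$ is a smooth function of $G$. It touches from below the function obtained by freezing $c$ at the current minimizer. Its drift is therefore at most the right side of (16) with $A=A_1^\perp$, in which case $\langle A,G\rangle=0$. By (c) and (15), $\|\T\|\,|A_1|\le CL^{7/4}\sqrt{\sigma'}/\tau$. So
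\[
\drift|A_1^\perp|^2\le C\gamma|A_1^\perp|^2+CL^{9/2}\sigma'/\tau .
\]

For $A=A_2$ we use the same bound on $\|\T\|\,|A_1|$, together with $|\T(A_2)|\le C\gamma|A_2|$ and $|\bar r\,\T(G)|=|\bar r|\,|A_2|/\tau\le\gamma|A_2|$. This gives
\[
\drift(\tau^2|A_2|^2)\le C\gamma\,\tau^2|A_2|^2+CL^{13/2}\sigma'/\tau .
\]
All three quantities vanish at $t=0$. We conclude by (P1) and Markov's inequality. \qed

For later use we record that (9), (10), (a), (b) and (c) imply
\[
|A_1|+|B_1|+\tau|A_2|+|\Sigma|\le\vartheta N^{1/6}\tau^{-1/2},\qquad \tau|B_2|\prec N^{1/6}\tau^{-1/2}. \tag{17}
\]
Also, (7) gives $\|r^\circ\|_2^2\le\tau\langle G,A_2\rangle+2|G_2|^2/N$. Adding the contribution of $\bar r$, we find
\[
\frac1N\|r\|_2^2\prec K^{-2/3}+\sqrt{\frac{\sigma'}{N\tau}},\qquad\text{so that}\qquad\frac1N\|r\|_2^2\le\frac{\vartheta N^{-1/3}}\tau. \tag{18}
\]

\subsection{Traces}

\head{Lemma 6} {\it The conditions (a) are safe, and $|m_1-1|\le N^{-1/3}$ with probability tending to one.}

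\head{Proof}
Taking traces in (5), we get
\[
dm_1=\frac1N\langle G,dX+B_1dt\rangle,\qquad d(\tau\bar r)=\frac{2\tau^2}N\langle G^2,dX+B_1dt\rangle+\frac1N\|r\|_2^2\,dt .
\]
Both $|G|/N$ and $\tau^2|G^2|/N$ are $\prec(N\tau)^{-1/2}$. By (11), (17) and (18), we can apply (P3) to both processes with $b=N^{-1/3}$. This settles $m_1$ and $\bar r$.

For $k\ge3$ we have
\[
d\Tr G^k=k\langle G^k,dX+B_1dt\rangle+\frac k2\sum_{j=1}^{k-1}\langle G^j,\Gh(G^{k-j})\rangle dt .
\]
The terms $j=1$ and $j=k-1$ equal $\tau^{-1}\Tr\big(G^k(1+[r])\big)$. We claim that
\[
|\Tr(G^k[r])|\le\vartheta\Tr G^k .
\]
For $\tau\ge N^{-1/6}$ this follows from (d). For $\tau\le N^{-1/6}$, (7) gives $\|[r]-T(G_2)\|\le\vartheta$. Moreover $\|G\|\ge m_3/m_2\ge\tau^{-2}/2$, so
\[
|\langle G^{k-1},A_2\rangle|\le|A_2|(\Tr G^k)^{1-1/k}\le2\tau^2|A_2|\Tr G^k\prec\omega^{1/4}\Tr G^k .
\]
This proves the claim.

For $k=3$ there are no other terms. So $\tau^3m_3$ has drift $O(\vartheta/\tau)$. Its variance rate is $\prec1/(K\tau)$, and (P3) applies with $b=1$.

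Let $k\ge4$. In an eigenbasis of $G$, the terms of the sum are $\sum_{i,l}\Gh_{iill}G_{ii}^jG_{ll}^{k-j}$, with $\Gh_{iill}\ge0$. For $2\le j\le k-2$ and $x,y>0$,
\[
x^jy^{k-j}\le\frac1{4k^2}(xy^{k-1}+x^{k-1}y)+C_k(xy)^{k/2}.
\]
Together with (11), this yields
\[
\drift m_k\le\Big(\frac{k+1}\tau+C_k\gamma\Big)m_k+C_km_{k/2+1}^2 .
\]
Put $F_k=\tau^{2k-3}m_k$. We have $k+1\le2k-3$, and H\"older's inequality gives $F_{k/2+1}\le\max(F_2,F_{k-1})\le2L_{k-1}$. Hence $\drift F_k\le C_k\gamma F_k+C_kL_{k-1}^2/\tau$. Since $L_k=L_{k-1}^3$, the condition on $F_k$ is safe by (P1).

Finally, $\|G\|\le(Nm_{k_0})^{1/k_0}\le(NL)^{1/k_0}\tau^{-2}<L\tau^{-2}$. \qed

\subsection{The position of the edge}

\head{Lemma 7} {\it Let $E=z_t-\bar V_t+\tau m_1$. With probability tending to one the flow reaches $t_*$, and $|E-2-\varepsilon|\le\vartheta N^{-2/3}$ at that time.}

\head{Proof}
The first statement follows from Lemmas 3--6. For the second we introduce two counterterms,
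\[
\Xi=\langle G_2,T(G)\rangle,\qquad\Upsilon=\langle T,(G_2\otimes G\otimes G\otimes G)T\rangle=\tau\Tr(\Sigma G).
\]
By (5) and (7),
\[
N\,dE=\langle r,dV+a^\circ dt\rangle=\langle r,dV\rangle+\Xi\,dt+O(\tau^{-2})\,dt .
\]
By (6) and (8),
\begin{align*}
d\Xi&=\langle A_1,J_2dX+B_2dt\rangle+\langle A_2,dX+B_1dt\rangle+\frac{6\langle A_2,G^2\rangle}{N+2}dt+2\Upsilon\,dt,\\
d\Upsilon&=\langle\Sigma,J_2dX+B_2dt\rangle+3\tau\langle\Sigma_G,dX+B_1dt\rangle+O\big(j_2\cR^{1/2}|\Gh|\big)dt .
\end{align*}
The last error collects the six insertions of $\Gh$. Each is a sum of at most two traces of products of $\T$, $\T$, $\Gh$ and $\tau G\otimes1$.

In the differential of $F=NE+\tau\Xi+\tau^2\Upsilon$, the terms $\Xi\,dt$ and $2\tau\Upsilon\,dt$ cancel. By (10), (15) and (17), every remaining drift is at most $\vartheta N^{1/3}/\tau$. By (11), (17) and (18), every variance rate is at most $\vartheta N^{2/3}/\tau$. So (P3) gives
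\[
F=2N+|T|^2+O(\vartheta N^{1/3})=N(2+\varepsilon)+O(\vartheta N^{1/3}).
\]
At $t_*$ the counterterms are negligible:
\[
\tau|\Xi|\le\tau^2|G|\,|A_1|\prec\omega^{1/4}K_*^{1/3}N^{1/3},\qquad \tau^2\Upsilon\le\tau^3\|G\|\,|\T|^2\prec\omega^2K_*^{1/3}N^{1/3}.
\]
This proves the lemma, and with it Theorem III. \qed

\section{The Last Slice}

It remains to add the potential accumulated between the times $t_*$ and 1. We first add a GOE matrix in its place, and then justify the replacement.

\subsection{A deformed GOE}

Edge universality for a deformed GOE is proved in [LS1], [LY] and [AH]. The hypotheses there involve the spectrum of the deformation on a macroscopic window, whereas Theorem III controls one real point. We therefore give a direct proof. As in [LS1] and [FJ], we deform the model gradually into a classical one.

Besides the convergence to $(\mathfrak a_i)$, we use one fact about the GOE. It is a case of the optimal local law [BMP, Theorem 1.1]:
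\[
m^{-1/6}\Big(\Tr\big(2\sqrt m+im^{-1/6}-W_m\big)^{-1}-\sqrt m\Big)\quad\text{is tight as }m\to\infty. \tag{19}
\]

\head{Lemma 8}
{\it Let $s\to0$, and let $h_1,\dots,h_N\in(0,s]$ satisfy $\sum h_i^2=s^{-2}+o(1)$ and $\sum h_i^3=1+o(1)$. Put $g_i=sh_i$, let $\mathbf g$ be the diagonal matrix with these entries, and let
\[
Y=W_N-\mathbf g^{-1}-\Tr\mathbf g .
\]
Then $(\lambda_i(Y)/s)_{i\le k}\to(\mathfrak a_i)_{i\le k}$ in law, for every $k$.}

\head{Proof}
Fix $\ell>1$. In this proof $G=(\ell s-Y)^{-1}$, and matrix indices refer to the standard basis. Put
\[
y_1=s(\Tr G-\Tr\mathbf g),\qquad y_k=\Tr(sG)^k\quad(k\ge2).
\]
A \emph{test function} is a fixed smooth function of finitely many $y_k$ which vanishes when $|y_1|+|y_2|$ is large, multiplied by the indicator of $\lambda_1(Y)<\ell s$. On its support $\|sG\|$ is bounded, so it is a smooth bounded function of $Y$. This class is stable under multiplication by $y_l$ and under $\partial_l=\partial/\partial y_l$.

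\emph{Step 1: the derivative in $h_i$.} Let $U_k(\psi)=\E\big[\psi\,((sG)^k)_{ii}\big]$. Take the $ii$ entry of $(\ell s-Y)G^k=G^{k-1}$ and integrate by parts in $W_N$. For $k\ge1$ this gives the exact identity
\begin{align*}
U_k(\psi)=h_i\Big[&s^2U_{k-1}(\psi)-\ell s^2U_k(\psi)+kU_{k+1}(\psi)\\
&+\sum_{l=1}^kU_{k+1-l}(y_l\psi)+2\sum_{l\ge1} l\,U_{k+l+1}(\partial_l\psi)\Big].
\end{align*}
We iterate it seven times, stopping whenever we reach $U_0(\psi')=\E\psi'$. Such a term does not depend on $i$, and it always carries a factor $s^2$. For $k\ge2$ we obtain
\[
U_k(\psi)=s^2\sum_{l=2}^6c_lh_i^l+O(h_i^7),\qquad c_2=\E\big[(y_k+s^2\mathbf 1_{k=2})\psi\big],
\]
where the $c_l$ are bounded and independent of $i$. Direct differentiation gives
\[
\frac{\partial\E\psi}{\partial h_i}=\sum_kk\Big(\frac{U_{k+1}(\partial_k\psi)}{s^2h_i^2}-\E\big[(y_{k+1}+s^2\mathbf 1_{k=1})\partial_k\psi\big]\Big).
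\]
The terms $c_2$ cancel. Since $h_i\le s$, we are left with
\[
\frac{\partial\E\psi}{\partial h_i}=\alpha h_i+\alpha'h_i^2+O(h_i^3), \tag{20}
\]
where $\alpha$ and $\alpha'$ are bounded and independent of $i$. The bounds are uniform in $N$ and in $h\in(0,s]^N$. As $h_i\to0$, $\E\psi$ tends to its value for the model with the index $i$ deleted.

\emph{Step 2: a path.} Arrange the $h_i$ in decreasing order. Suppose that the largest value $u$ occurs $m$ times and that there are at least two other entries. Let $v$ be the first of these, and $w$ the last. Move these entries according to
\[
\frac{d(w^2)}{d\theta}=-1,\qquad\frac{d(v^2)}{d\theta}=\frac{u-w}{u-v},\qquad\frac{d(u^2)}{d\theta}=-\frac{v-w}{m(u-v)},
\]
until $v=u$ or $w=0$. In the second case delete the last entry. This motion preserves $\sum h_i^2$, $\sum h_i^3$ and the ordering. After finitely many such moves we have $m$ equal entries and at most one other.

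Along this path the first two terms of (20) contribute nothing. Each entry is monotone on at most three successive intervals, and always $h_i\le\min(s,(2/i)^{1/3})$. So the total change of $\E\psi$ is at most $C\sum_i\min(s^4,i^{-4/3})=O(s)$. Deleting the possible extra entry costs $O(s^2)$, by (20).

\emph{Step 3: the endpoint.} Now $\mathbf g=g$ is scalar, with $mg^2=1+o(s^2)$ and $mg^3\sim s^3$. Hence $s\sim m^{-1/6}$, $mg=\sqrt m+o(1/s)$, and
\[
Y=W_m-2\sqrt m-(1-g\sqrt m)^2/g=W_m-2\sqrt m+o(s).
\]
So the conclusion of the lemma holds at the endpoint. There, the event $\lambda_1(Y)\le(\ell-1)s$ has probability close to one when $\ell$ is large. On this event the imaginary part of (19) shows that $y_2$ is tight. The resolvent identity and (19) then show that $y_1$ is tight.

We can therefore choose $\ell$ and a test function $0\le\chi(y_1,y_2)\le1$ with $\E\chi$ as close to one as we wish at the endpoint. By Step 2, the same holds at the starting point.

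Let $q_i$ be the eigenvalues of $sG$, completed by zeros. The nonincreasing nonnegative sequences with $\sum q_i^2\le C$ form a compact set in the product topology. On this set the functions $y_3,y_4,\dots$ are continuous and separate points. For continuous compactly supported $F$, the observable $F(\lambda_1/s,\dots,\lambda_k/s)=F(\ell-1/q_1,\dots,\ell-1/q_k)$ is also continuous. By Stone--Weierstrass it is a uniform limit of polynomials $P(y_3,y_4,\dots)$. Applying Step 2 to $\psi=\chi P$ completes the proof. \qed

From now on $t=t_*$, $\tau=1-t_*$ and $K=K_*$. Put $A=[V_t^\circ]$, $w=z_t-\bar V_t$ and $\nu=\sqrt{\tau/(N+2)}$. The resolvent of Theorem III is $(w-A)^{-1}$. With an independent $W_N$, define
\[
H^0=A+\nu W_N^\circ,\qquad W_N^\circ=W_N-\tfrac1N\Tr W_N .
\]
Condition on a path satisfying Theorem III. We apply Lemma 8 in an eigenbasis of $A$, with $\mathbf g=\nu(w-A)^{-1}$ and $s=N^{-2/3}/\nu$. Indeed $s^2\sim K^{-1/3}$, and
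\[
s^2\sum h_i^2=\frac{N\tau m_2}{N+2}=1+o(s^2),\qquad\sum h_i^3\sim\tau^3m_3\to1,\qquad \max h_i\le LK^{-1/3}\le s .
\]
The centering is $w+\nu\Tr\mathbf g=2+\varepsilon+o(N^{-2/3})$, and the shift $\nu\Tr W_N/N$ is negligible. Hence \emph{$H^0$ satisfies (3).}

\subsection{Return to the constrained matrix}

Let $H'$ be an independent copy of $H$, and put
\[
H^\theta=A+\sqrt{\theta\tau}\,H'+\sqrt{1-\theta}\,\nu W_N^\circ .
\]
Then $H^1$ has the law of $H$. The covariances of $\sqrt\tau H'$ and $\nu W_N^\circ$ differ by exactly $\tau T$. So for smooth $F$ with bounded derivatives,
\[
\frac d{d\theta}\E F(H^\theta)=\tau\,\E\,\mathcal LF(H^\theta),\qquad\mathcal L=\frac12\sum T_{abcd}\partial_{ab}\partial_{cd}. \tag{21}
\]

Fix $z=2+\varepsilon+\tau^2$. For a matrix $Y$ with $\lambda_1(Y)<z$ we now let $G=(z-Y)^{-1}$, and we build $\T$, $A_1$ and $\Sigma$ from this $G$. Put $b=\omega^{1/6}N^{1/3}$ and
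\[
\phi_0=N^{-4/3}|G|^2,\qquad\phi_1=(|\T|^2+|A_1|^2)/b^2 .
\]

\head{Lemma 9} {\it With probability tending to one, $\lambda_1(H)<z$, $\phi_0(H)\le1$ and $\phi_1(H)\le1$.}

\head{Proof}
We may realize $H$ as $A/\sqrt t$. Theorem III gives $w=2+\varepsilon-\tau+O(\tau N^{-1/3})$. Hence $\tilde z=w/\sqrt t$ equals $2+\varepsilon+\tau^2/4+o(\tau^2)$, and $0\le z-\tilde z\le\tau^2$.

The matrix $\tilde G=(\tilde z-H)^{-1}$ is $\sqrt t$ times the resolvent of Theorem III. It commutes with $G$, and $0<G\le\tilde G$. So $|G|^2\le2N/\tau\le N^{4/3}$ and $|\T|\prec\sigma$. Finally, $G=\tilde G-(z-\tilde z)\tilde G^{1/2}G\tilde G^{1/2}$ gives
\[
|A_1|\le|\tilde G^{1/2}T(G)\tilde G^{1/2}|\prec\omega^{1/4}N^{1/3}+\tau^2\sigma|G|\prec\omega^{1/4}N^{1/3}.
\]
Thus $\phi_1\le1$. \qed

For a function $\phi$ of $G$, define $\phi'$ and $\phi''$ by
\[
\phi\big(G^{1/2}(1+X)G^{1/2}\big)=\phi+\langle\phi',X\rangle+\tfrac12\langle X,\phi''(X)\rangle+O(X^3).
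\]
The resolvent expansion gives $\mathcal L\phi=\langle\phi',A_1\rangle+\frac12\Tr(\phi''\T)$. For a function of several such variables, the chain rule adds cross terms $\langle\phi',\T(\tilde\phi')\rangle$. We bound these quantities on the set where $\phi_0,\phi_1\le2$.

First, $(|\T|^2)'=4\Sigma$ and $(|A_1|^2)'=2A_1^2+2\T(A_1)$, while
\begin{align*}
\mathcal L|\T|^2&=4\langle\Sigma,A_1\rangle+6\Tr\T^3,\\
\mathcal L|A_1|^2&=2\Tr A_1^3+3\langle A_1,\T(A_1)\rangle+4\langle\Sigma,A_1\rangle+\Tr\T^3 .
\end{align*}
Since $|\Sigma|\le\Tr\Sigma=|\T|^2$, we get $|\phi_1'|\le C$ and $|\mathcal L\phi_1|\le Cb$.

Next let $\phi=\Tr f(P)$, where $P=N^{-2/3}G$ has eigenvalues $P_i$ and $|P|^2\le2$. Then $\phi'=Pf'(P)$, and in an eigenbasis
\[
\Tr(\phi''\T)=\sum_{i,j}\frac{f'(P_i)-f'(P_j)}{P_i-P_j}P_iP_j\T_{ijij}.
\]
By Cauchy--Schwarz, $|\phi'|+|\mathcal L\phi|/b\le C\sup_{[0,2]}(|f'|+|f''|)$. This covers $\phi_0$. It also covers the smoothed counting functions
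\[
n_h=\Tr h\big(N^{2/3}(Y-2-\varepsilon)\big),
\]
where $h$ is smooth, equal to 0 near $-\infty$ and equal to 1 near $+\infty$. For these $f(p)=h(K^{2/3}-1/p)$, so $|f'|+|f''|\le CK^3$.

Let $\chi_0$ be smooth with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Put $\chi=\chi_0(\phi_0)\chi_0(\phi_1)$, extended by zero to $\lambda_1(Y)\ge z$. This function is smooth, because $\phi_0$ diverges as $\lambda_1(Y)\uparrow z$. Let $\Phi$ be a bounded smooth function of finitely many $n_h$, with bounded derivatives. The estimates above give, at every point,
\[
\tau|\mathcal L(\chi\Phi)|\le CK^6\tau b\le CK^7\omega^{1/6}\longrightarrow0 .
\]
By (21), $\E(\chi\Phi)(H^1)-\E(\chi\Phi)(H^0)\to0$. Lemma 9 gives $\E\chi(H^1)\to1$. Taking $\Phi=1$, we get $\E\chi(H^0)\to1$ as well. The cutoff can therefore be removed:
\[
\E\Phi(H)-\E\Phi(H^0)\longrightarrow0 .
\]

The event $\{N^{2/3}(\lambda_i-2-\varepsilon)\le x_i,\ i\le k\}$ says that fewer than $i$ rescaled eigenvalues exceed $x_i$, for each $i\le k$. Up to an arbitrarily small change of the $x_i$, its indicator lies between two such functions $\Phi$. Since $H^0$ satisfies (3), so does $H$.

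Finally, let $i,j$ be fixed. By (3), with probability tending to one, $z-\lambda_i$ and $z-\lambda_j$ are at most $2\tau^2$. By Lemma 9,
\[
\Big|\frac1N\int\varphi_i^2\varphi_j^2-\frac{N(1+2\delta_{ij})}{N+2}\Big|=N\,\big|\langle T,u_i\otimes u_i\otimes u_j\otimes u_j\rangle\big|\le4N\tau^4b=4K^{4/3}\omega^{1/6}\longrightarrow0 .
\]
This completes the proof of Theorem II, and hence of Theorem I. \qed

\section*{References}
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

[AC] A. Adhikari and Z. Che, Edge universality of correlated Gaussians, Electron. J. Probab. 24 (2019).

[AEKS] J. Alt, L. Erd\H os, T. Kr\"uger and D. Schr\"oder, Correlated random matrices: band rigidity and edge universality, Ann. Probab. 48 (2020).

[AH] A. Aggarwal and J. Huang, Edge rigidity of Dyson Brownian motion with general initial data, arXiv:2308.04236.

[Al] J. Alt, The local semicircle law for random matrices with a fourfold symmetry, arXiv:1506.04683.

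[BBvH] A. Bandeira, M. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, Invent. Math. 234 (2023).

[BDH] A. Black, R. Drogin and F. Hern\'andez, Self-consistent equations and quantum diffusion for the Anderson model, arXiv:2506.06468.

[BMP] P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, Commun. Math. Phys. 390 (2022).

[BMR] J. Bellissard, J. Magnen and V. Rivasseau, Supersymmetric analysis of a simplified two dimensional Anderson model at small disorder, cond-mat/0210524.

[BSS] J. Batson, D. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012).

[DR] M. Disertori and V. Rivasseau, Random matrices and the Anderson model, math-ph/0310021.

[FJ] Z. Fan and I. Johnstone, Tracy--Widom at each edge of real covariance and MANOVA estimators, Ann. Appl. Probab. 32 (2022).

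[HLY] J. Huang, B. Landon and H.-T. Yau, Transition from Tracy--Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erd\H os--R\'enyi graphs, Ann. Probab. 48 (2020).

[LS1] J. O. Lee and K. Schnelli, Edge universality for deformed Wigner matrices, Rev. Math. Phys. 27 (2015).

[LS2] J. O. Lee and K. Schnelli, Local law and Tracy--Widom limit for sparse random matrices, Probab. Theory Relat. Fields 171 (2018).

[LY] B. Landon and H.-T. Yau, Edge statistics of Dyson Brownian motion, arXiv:1712.03881.

[MPR] J. Magnen, G. Poirot and V. Rivasseau, The Anderson model as a matrix model, cond-mat/9611236.

[NP] D. Nualart and G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, Ann. Probab. 33 (2005).

[O] OpenAI, Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three, preprint (2026), github.com/openai/math.

[P] G. Poirot, A single slice 2d Anderson model at weak disorder, cond-mat/9605140.

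[RRV] J. Ram\'{\i}rez, B. Rider and B. Vir\'ag, Beta ensembles, stochastic Airy spectrum, and a diffusion, J. Amer. Math. Soc. 24 (2011).

[SS] J. Schenker and H. Schulz-Baldes, Semicircle law and freeness for random matrices with symmetries or correlations, math-ph/0505003.

[SW] P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, Electron. Commun. Probab. 24 (2019).

[TW] C. Tracy and H. Widom, On orthogonal and symplectic matrix ensembles, Commun. Math. Phys. 177 (1996).

[YY] F. Yang and J. Yin, Delocalization and bulk universality for finite-volume Anderson models at weak disorder, arXiv:2612.36895.

\end{document}
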